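\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Mapping Arbitrary Jobs on the PERCS Architecture:\\
Approximating Load Reduction and Load Distribution Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PERCS and Dragonfly networks group processors into supernodes and connect every pair of supernodes directly. Under direct routing, a mapping of tasks should keep two quantities small: the total traffic between supernodes, and the congestion, which is the largest traffic between two of them. We study how well both can be approximated together, for an arbitrary job with $n$ tasks and symmetric traffic.

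When the number of supernodes is unrestricted, we give a randomized polynomial-time algorithm that meets any jointly feasible targets within a factor $2^{O(\sqrt{\log n\log\log n})}$, and exceeds the supernode size by a factor of at most $1+\varepsilon$, for any fixed $\varepsilon>0$. We prove that a factor $2^{\Omega(\sqrt{\log n})}$ is necessary, unless NP has randomized quasi-polynomial algorithms.

The lower bound also holds for minimizing congestion alone on a given number of supernodes, even when their size is relaxed by the same factor. Under indirect routing, that problem has a known polylogarithmic bicriteria approximation. On a given number of supernodes, our upper bound holds with a size factor $2+\varepsilon$, for all links that avoid a small fraction of the supernodes.
\end{abstract}

\section{Introduction}

The IBM PERCS system is a two-level direct network. Its processors are grouped into \emph{supernodes}, and any two supernodes are joined by long optical links, called \emph{D-links}. Under direct routing, all data exchanged by two supernodes uses the links between them. The placement of the tasks therefore determines the load on every D-link.

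Bhatele et al.~\cite{BJGK} evaluated placement heuristics for this network. Chakaravarthy et al.~\cite{PERCS} began its theoretical study and analyzed two communication patterns, Halo and Transpose. For general patterns they proposed two principles. \emph{Load reduction} asks that little data leave the supernodes. \emph{Load distribution} asks that no two supernodes exchange much data. Their work leaves open whether an efficient algorithm can follow both principles on an arbitrary job.

Load reduction alone is balanced graph partitioning. It has no finite approximation factor under exact balance, unless $\mathrm P=\mathrm{NP}$~\cite{AR}, and it has a logarithmic one when the parts may be somewhat larger~\cite{ENRS}. Bansal et al.~\cite{minmax} obtain a polylogarithmic factor, again with relaxed sizes, for the largest traffic leaving \emph{one} part. The largest traffic between \emph{two} parts is also a recognized objective~\cite{LSS}, and heuristics for multi-FPGA systems treat it as a constraint~\cite{CMSS}. Minimum congestion mapping on general networks is NP-complete~\cite{HS}, and approximation algorithms are known for shallow trees and uniform all-to-all jobs~\cite{BLNZ}. For pairwise loads with relaxed sizes, we know of no earlier super-polylogarithmic lower bound, and of no subpolynomial guarantee for both principles on arbitrary jobs.

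{\bf Our contributions.}
We work under three restrictions: (i) there is a single job, with $n$ tasks and symmetric but otherwise arbitrary traffic; (ii) only D-link loads are counted; and (iii) the number of tasks per supernode is part of the input. The lower bounds assume that NP has no randomized quasi-polynomial algorithms.
\begin{itemize}
\item {\bf An algorithm} (Theorem~\ref{thm:alg}). Suppose that any number of supernodes may be used, and that their size may be exceeded by a fixed factor $1+\varepsilon$. Then any jointly feasible targets for the two principles can be met within a factor $2^{O(\sqrt{\log n\log\log n})}$, in randomized polynomial time.
\item {\bf A nearly matching lower bound} (Theorem~\ref{thm:hard}). A factor $2^{\Omega(\sqrt{\log n})}$ is necessary. The best possible factor for the above problem is thus $2^{(\log n)^{1/2+o(1)}}$.
\item {\bf A separation between the routing schemes.} The same lower bound holds for the D-link throughput of a system with a given number of supernodes, which is the setting of~\cite{PERCS}. It holds for unweighted jobs and with relaxed sizes. Under indirect routing, \cite{minmax} gives a polylogarithmic factor with a size factor $2+\varepsilon$.
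\end{itemize}
For a given number of supernodes our upper bound is partial. It covers the links that avoid a small fraction of exceptional supernodes (Corollary~\ref{cor:fixed}). We do not know whether the exceptions can be removed.

The algorithm uses spreading metrics~\cite{ENRS}, the round-or-cut method~\cite{CFLP}, random ball carving~\cite{CKR}, the sampling hierarchy of Thorup and Zwick~\cite{TZ}, and Whitney-type partitions whose scale shrinks near a boundary, as in~\cite{LN}. Its main new component is a family of linear inequalities that controls long cascades of forced merges. The lower bound amplifies a constant gap by recursive edge replacement. Related recursions were used for sparsest cut~\cite{GTW} and, with the same exponent, for node-disjoint paths~\cite{CKN}.

Only the all-to-all connection between supernodes is used. The results therefore apply equally to the global links of a Dragonfly network~\cite{KDSA} under minimal routing.

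\section{PERCS Architecture}

We use the following abstraction of the system described in~\cite{PERCS}. There are $k$ supernodes, and each runs up to $m$ tasks. Every pair of supernodes is joined by $n_d$ D-links of equal bandwidth. The actual machine has $m=128$. Our bounds are asymptotic and concern the architecture as it scales.

Two routing schemes are available. \emph{Direct routing} splits the data from one supernode to another evenly over the $n_d$ links joining them. \emph{Indirect routing} splits it evenly over all $kn_d$ links of the source, and forwards it from the intermediate supernodes.

\section{Problem Statement}

A \emph{job} is a set $V$ of $n$ tasks with nonnegative integer weights $w(x,y)=w(y,x)$, where $w(x,x)=0$. The weight is the amount of data that $x$ sends to $y$. For sets $X,Y\subseteq V$, which may overlap, let $w(X,Y)=\sum_{x\in X,\,y\in Y}w(x,y)$. Logarithms are to base two, and we assume $n\ge4$.

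A \emph{mapping} is a partition $P$ of $V$, with one part for each supernode used. We measure it in three ways.
\begin{itemize}
\item Its \emph{size} is the largest number of tasks in a part.
\item Its \emph{traffic} is the sum of $w(X,Y)$ over unordered pairs of distinct parts.
\item Its \emph{congestion} is the maximum of $w(X,Y)$ over these pairs.
\end{itemize}

{\bf Throughput Analysis: }
Under direct routing, the largest D-link load is the congestion divided by $n_d$. So the D-link throughput is inversely proportional to the congestion. The traffic measures the total D-link bandwidth that the job consumes.

{\bf Mapping Problem (fixed system): }
Given a job, $k$ and $m$, with $n\le km$, minimize the congestion over mappings with at most $k$ parts and size at most $m$.

{\bf Mapping Problem (open system): }
Given a job and integers $m,\lambda,T$, find a mapping of size at most $m$, congestion at most $\lambda$ and traffic at most $T$. Any number of parts is allowed. We call this an \emph{$(m,\lambda,T)$-mapping}.

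\smallskip
The second problem models a job on a much larger machine, and its two targets are the two principles of~\cite{PERCS}. In the first problem the traffic target is implicit, because congestion $\lambda$ forces traffic at most $\binom k2\lambda$.

\section{Direct Routing}

We first explain why the two principles conflict. We then present the algorithm and the lower bound.

\subsection{Principles}

In an open system, load distribution alone is easy. Start with singletons, and merge any two parts joined by weight more than $\lambda$ for as long as possible. Every merge is forced, so the result refines every mapping of congestion at most $\lambda$. However, its traffic may be very large.

To reduce traffic one forms large blocks. Adjacent blocks may then be joined by too much weight. The remedy is to put a layer of smaller parts between them, which spreads that weight over many links. This raises two issues.
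\begin{itemize}
\item {\it Nesting: }The parts of a layer may need layers of their own, and each level of nesting multiplies the cost. We use about $\sqrt{\log n}$ levels. The lower bound is built on the same effect.
\item {\it Cascades: }A task that is heavily joined to a block must be absorbed by it. This may force further tasks to be absorbed, for polynomially many steps. A relaxation that loses a little at each step does not control the outcome.
\end{itemize}

\subsection{Mapping Strategies for Arbitrary Jobs}

\begin{theorem}
\label{thm:alg}
There is a randomized polynomial-time algorithm with the following guarantee. Its input is a job, integers $m,\lambda,T$ for which an $(m,\lambda,T)$-mapping exists, a number $\varepsilon\in(0,1)$ and an integer $1\le t\le\sqrt{\log n}$. With high probability it returns a mapping, with no restriction on the number of parts, that satisfies
\[
\text{size}\le(1+\varepsilon)m,\qquad
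\text{congestion}\le n^{O(1/t)}(\log n)^{O(t)}\lambda,\qquad
\text{traffic}\le\varepsilon^{-1}(\log n)^{O(t)}T .
\]
For fixed $\varepsilon$ and $t=\lfloor\sqrt{\log n/\log\log n}\rfloor$, the last two factors are $2^{O(\sqrt{\log n\log\log n})}$.
\end{theorem}

Congestion never exceeds traffic, so we may replace $\lambda$ by $\min\{\lambda,T\}$. If $\lambda=0$, we return the connected components. Otherwise we scale the weights so that $\lambda=1\le T$. A mapping is now called \emph{admissible} if its congestion is at most $1$.

Let $d_P(x,y)$ be $1$ if $P$ separates $x$ and $y$, and $0$ otherwise. If $P$ is an $(m,1,T)$-mapping, then $d_P$ solves the following system, in which $d$ ranges over pseudometrics on $V$ with values in $[0,1]$:
\begin{equation}
\label{eq:lp}
\sum_{\{x,y\}}w(x,y)d(x,y)\le T,\qquad
\sum_{y}\bigl(1-d(x,y)\bigr)\le m\ \text{ for all }x,\qquad
d(x,y)=0\ \text{ if }w(x,y)>1 .
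\end{equation}
We write $\Ball(x,r)=\{y:d(x,y)\le r\}$.

\subsubsection*{Robust Metrics}

Fix a threshold $\rho>1$ and a task $z$. We define a distance $D_z$ from $z$ in which a bundle of edges of total weight $\rho$ can be crossed for free. As in Dijkstra's algorithm, we first \emph{settle} $z$, with $D_z(z)=0$. An unsettled task $x$ receives two kinds of offers:
\begin{itemize}
\item $D_z(y)+d(x,y)$, for every settled $y$;
\item $\theta+r$, for all $\theta,r\ge0$ with $w\bigl(\Ball(x,r),\{y\text{ settled}:D_z(y)\le\theta\}\bigr)\ge\rho$.
\end{itemize}
The task with the least offer is settled next, at that value. Only values $\theta$ already assigned and distances $r$ from $x$ need to be tried, so this takes polynomial time.

An offer created by settling $y$ is at least $D_z(y)$. Hence tasks are settled in nondecreasing order of value. It follows that $D_z$ is $1$-Lipschitz, that $D_z(x)\le d(z,x)$, and that for all $x$ and $\theta,r\ge0$,
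\begin{equation}
\label{eq:closed}
w\bigl(\Ball(x,r),\{y:D_z(y)\le\theta\}\bigr)\ge\rho
\quad\Longrightarrow\quad D_z(x)\le\theta+r .
\end{equation}
Indeed, if $D_z(x)>\theta$, then every $y$ with $D_z(y)\le\theta$ was settled before $x$.

We call $d$ \emph{$\rho$-robust} if $D_z(x)\ge d(z,x)/16$ for all $z$ and $x$. In a robust metric, cascades do not travel far. The next two lemmas show that robustness can be enforced and that it suffices for rounding.

\begin{lemma}
\label{lem:sep}
For a suitable $\rho=n^{O(1/t)}(\log n)^{O(t)}$, there is a randomized polynomial-time procedure that takes a pseudometric $d$ that is not $\rho$-robust and returns a linear inequality violated by $d$. Except with exponentially small probability, the inequality holds for $d_P$ for every admissible $P$. Its bit length is polynomial in that of the job and the targets.
\end{lemma}

\begin{lemma}
\label{lem:round}
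Given a $\rho$-robust $d$ and $\Delta\in(0,1]$, one can sample, in expected polynomial time, a mapping whose parts have diameter at most $\Delta$ and whose congestion is $O(\rho\, n^{2/t}\log^2n)$. Tasks at distance zero are never separated. Any two tasks $x,y$ are separated with probability at most $(\log n)^{O(t)}\max\{d(x,y),n^{-2}\}/\Delta$.
\end{lemma}

\noindent{\it Proof of Theorem~\ref{thm:alg}.}
Run the ellipsoid method on (\ref{eq:lp}). Whenever the current point solves (\ref{eq:lp}) but is not $\rho$-robust, supply the inequality from Lemma~\ref{lem:sep}. If the method keeps receiving violated inequalities of polynomial bit length, then after polynomially many steps it certifies that they have no common solution~\cite{GLS}. With high probability, the promised mapping satisfies all of them. So the method reaches a $\rho$-robust solution $d$ of (\ref{eq:lp}).

Apply Lemma~\ref{lem:round} with $\Delta=\varepsilon/2$. By (\ref{eq:lp}), each part has at most $m/(1-\Delta)\le(1+\varepsilon)m$ tasks. Only pairs of weight at most $1$ can be separated, so the expected traffic is at most $(\log n)^{O(t)}(T+1)/\Delta$. Recall that $T\ge1$. We repeat the rounding and keep the mapping of least traffic.
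\qed

\subsubsection*{Proof Sketches of Lemmas~\ref{lem:sep} and~\ref{lem:round}}

Suppose that $D_z(v)$ is small and that an admissible mapping separates $v$ from $z$. Walk from $v$ to $z$ through the accepted offers, choosing a random edge in each bundle. The walk must enter the part of $z$. At any one bundle it does so with probability at most $1/\rho$, but it may cross many more than $\rho$ bundles.

We therefore steer the walk. If two consecutive steps spread it over many more tasks than one step does, we combine them into a single, better step. This can happen at only $t$ levels. Otherwise we restrict the walk to tasks that many of its possible positions lead to. Few of these lie in the part of $z$, so an earlier error is corrected. The full proof is in Appendix~\ref{app:sep}.

The rounding has $t$ phases, and each part is a union of a few sublevel sets of the functions $D_z$. Later parts are made smaller as they get closer to earlier ones, so that (\ref{eq:closed}) bounds the weight between them. The full proof is in Appendix~\ref{app:round}.

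\subsection{Limits on Mapping Strategies}

\begin{theorem}
\label{thm:hard}
There is a constant $c>0$ for which the following holds with $K=2^{c\sqrt{\log n}}$. Unless NP has randomized quasi-polynomial algorithms, no randomized quasi-polynomial algorithm distinguishes the two cases below, for a job with $n=km$ tasks and weights in $\{0,1\}$.
\begin{itemize}
\item Yes: some mapping has $k$ parts of exactly $m$ tasks each, and congestion $1$.
\item No: every mapping of size at most $Km$ and congestion at most $K$, with any number of parts, has traffic more than $Kk^2$.
\end{itemize}
For every constant $K$, distinguishing the two cases is NP-hard.
\end{theorem}

In the Yes case there is an $(m,1,k^2)$-mapping. So the factor $K$ cannot be achieved for an open system. In the No case, every mapping with at most $k$ parts and size at most $Km$ has congestion more than $K$, since its traffic would otherwise be at most $\binom k2K$. So the factor $K$ cannot be achieved for a fixed system either.

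\subsubsection*{Proof Sketch of Theorem~\ref{thm:hard}}

Suppose that two tasks have many more than $K$ common neighbors. If the two are separated, a congestion bound of $K$ forces these neighbors into many different parts. We place a hard instance of $3$-terminal cut on every triple of neighbors, and replace each edge of these instances by the whole construction, recursively. Every level gains a constant factor in the gap, and multiplies the size by a polynomial in $K$ and the instance size. The full proof is in Appendix~\ref{app:hard}.

\subsection{Mapping Strategies for a Fixed System}

\begin{corollary}
\label{cor:fixed}
Suppose that some mapping has at most $k$ parts, size at most $m$ and congestion at most $\lambda$. Let $\varepsilon,\eta\in(0,1)$. In randomized polynomial time one can find a mapping onto $k$ supernodes, of size at most $(2+\varepsilon)m$, and a set of at most $\eta k$ exceptional supernodes, such that the weight between any two other supernodes is at most $2^{O(\sqrt{\log n\log\log n})}\lambda/(\varepsilon\eta)$.
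\end{corollary}

\noindent{\it Proof.}
Apply Theorem~\ref{thm:alg} with $T=\binom k2\lambda$. For some $K=2^{O(\sqrt{\log n\log\log n})}$, we get parts with pairwise weights at most $K\lambda$, whose boundaries $w(X,V\setminus X)$ sum to at most $Kk^2\lambda/\varepsilon$. If $k\ge n$ we are done, and $k=1$ is trivial. Let $\Lambda=K\lambda/(\varepsilon\eta)$. At most $\eta k$ parts have boundary more than $k\Lambda$. The supernodes that receive them will be exceptional, so we ignore the edges at these parts.

Sort the parts by decreasing size and divide them into batches of $k$, padding with empty parts. Assign each batch to the supernodes by an independent random bijection. A part is no larger than the average of the previous batch. So each supernode gets at most $(1+\varepsilon)m+n/k\le(2+\varepsilon)m$ tasks.

By the Chernoff bound, a sum of independent terms in $[0,a]$ with mean $O(a)$ is $O(a\log n)$ with probability at least $1-n^{-5}$. Fix supernodes $i\ne j$. With high probability, every part has weight $O(\Lambda\log n)$ to the other parts placed on $i$, and the boundaries of the parts on $i$ sum to $O(k\Lambda\log n)$. Condition on such a choice of parts for $i$. The weight between $i$ and $j$ is then a sum of independent terms, one per batch. Each term, and the mean of the sum, is $O(\Lambda\log n)$. So the weight is $O(\Lambda\log^2n)$, and a union bound over $i,j$ completes the proof.
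\qed

\section{Mapping Strategies for Indirect Routing}

Under indirect routing, a D-link from $X$ to $Y$ carries an equal share of the data leaving $X$ and of the data entering $Y$. Its load is
\[
\frac{w(X,V\setminus X)+w(Y,V\setminus Y)}{kn_d}.
\]
Up to a factor of two, the problem for a fixed system with $n=km$ is thus to minimize the largest boundary of a part. For fixed $\varepsilon>0$, Bansal et al.~\cite[Theorem 1.1]{minmax} approximate this within $O(\sqrt{\log n\log k})$, using $k$ parts of size at most $(2+\varepsilon)m$. By Theorem~\ref{thm:hard}, and under its assumption, direct routing admits no polylogarithmic guarantee of this kind.

\appendix

\section{Robust Metrics: Proof of Lemma~\ref{lem:sep}}
\label{app:sep}

Fix $z$ and $v$ with $D_z(v)<d(z,v)/16$, and write $D=D_z$. List the tasks $x_0=z,x_1,\ldots$ in the order in which they were settled, up to and including $v$. Put $\omega=d(z,v)/(16n)$ and $\Phi(x_i)=D(x_i)+i\omega$. Then
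\begin{equation}
\label{eq:phi}
\Phi(v)<2n\omega=d(z,v)/8 .
\end{equation}

A \emph{move} from a listed task $x$ to an earlier task $y$ is a triple $(x,x',y)$, where $x'\in V$ and $d(x,x')\le D(x)-D(y)$. The pair $\{x,x'\}$ is the \emph{tie} of the move. A \emph{route} is a sequence of moves, each starting where the previous one ends. Its \emph{drop} is the total decrease in $\Phi$. The lengths of its ties sum to at most its drop.

The \emph{class} of a nonempty route is the number $\ell\in\{\omega,2\omega,4\omega,\ldots\}$ for which its drop lies in $[\ell,2\ell)$. The empty route has class $0$. By (\ref{eq:phi}), there are at most $L=\lceil\log n\rceil+3$ classes.

A \emph{form} $h$ is a nonnegative linear combination of distances between pairs of tasks. We write $h(d)$ for its value on $d$, and $h(P)$ for $h(d_P)$. Given a mapping $P$, let $A$ be the part containing $z$. A route \emph{leaks} if it ends in $A$ and $P$ separates none of its ties. For a distribution $\mu$ on routes, $\mu(Y)$ denotes the probability of ending in $Y$.

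A \emph{$(W,e,\gamma)$-system} gives every listed $x\ne z$ a distribution $\mu_x$ on nonempty routes from $x$, and a form $h_x$, such that:
\begin{itemize}
\item[(a)] all routes in the support of $\mu_x$ have the same class $\ell_x$;
\item[(b)] $\mu_x(u)\le1/W$ for every $u\ne z$;
\item[(c)] $h_x(d)\le\gamma\ell_x$;
\item[(d)] for every admissible $P$ with $x\notin A$, a route drawn from $\mu_x$ leaks with probability at most $e+h_x(P)$.
\end{itemize}
We let $\mu_z$ be the empty route, with $\ell_z=0$ and $h_z=0$. Let the form $c_x$ be the expected total length of the ties under $\mu_x$, and put $g_x=h_x+c_x$. If $\gamma\le1$, then $g_x(d)\le3\ell_x$. A route that ends in $A$ either leaks or has a separated tie. So for admissible $P$,
\begin{equation}
\label{eq:end}
\mu_x(A)\le e+g_x(P)\qquad\text{whenever }x\notin A .
\end{equation}

There is a $(1,L/\rho,0)$-system. If $x$ accepted an offer $D(y)+d(x,y)$, take the move $(x,y,y)$. It cannot leak when $x\notin A$. If $x$ accepted an offer $\theta+r$, take $(x,x',y)$ with probability proportional to $w(x',y)$, over $x'\in\Ball(x,r)$ and earlier $y$ with $D(y)\le\theta$. The total weight is at least $\rho$. When $x\notin A$, a leaking move has $x'$ in the part of $x$ and $y$ in $A$, so such moves have total weight at most $1$. Conditioning on the most likely class gives the system.

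\begin{lemma}
\label{lem:amp}
There is a constant $C\ge1$ with the following property. Let $B\ge2$ be an integer, let $e\le1/(16LB^3)$ and $\gamma\le1$, and suppose that $B$, $W$ and $1/e$ are polynomially bounded. From a $(W,e,\gamma)$-system one can compute a
\[
\bigl(BW/(4L),\ CL^2e,\ CL^2(\gamma+1/B)\bigr)\text{-system}
\]
in randomized polynomial time. Properties (a) and (c) always hold, and (b) and (d) fail with exponentially small probability. The support sizes of the new system are bounded by a fixed polynomial.
\end{lemma}

We first use this lemma to finish the proof of Lemma~\ref{lem:sep}. Take
\[
B=\bigl\lceil8t\,n^{1/t}(CL^2)^t\bigr\rceil,\qquad\rho=16L^2(CL^2)^tB^3 .
\]
Both are $n^{O(1/t)}(\log n)^{O(t)}$, which is polynomial because $t\le\sqrt{\log n}$. Starting from the system above, apply Lemma~\ref{lem:amp} until $W\ge2n$. Since $B/(4L)\ge2n^{1/t}$, this takes at most $t$ rounds. Throughout, $e\le(CL^2)^tL/\rho=1/(16LB^3)$ and $\gamma\le t(CL^2)^t/B\le1$.

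In the last system, (b) gives $\mu_v(z)\ge1/2$. If an admissible $P$ separates $v$ and $z$, then (\ref{eq:end}) gives $g_v(P)\ge1/2-e\ge1/4$. Thus every admissible $P$ satisfies
\[
d_P(z,v)\le4g_v(d_P).
\]
On the other hand, $c_v(d)\le\Phi(v)$ and $h_v(d)\le\ell_v\le\Phi(v)$. By (\ref{eq:phi}), $4g_v(d)<d(z,v)$, so $d$ violates this inequality. The coefficients come from averaging, and $d$ affects only discrete choices. Each round multiplies their common denominator by an integer of polynomial bit length.
\qed

\subsubsection*{Steering the Walk (Proof of Lemma~\ref{lem:amp})}

{\bf States. }
A \emph{state} is a pair $(y,Y)$ such that $y\ne z$, $\mu_y(Y)\ge1/(4L)$, and all $u\in Y$ have the same value $\ell_u$. We denote this value by $\ell(Y)$. Let $\nu$ be $\mu_y$ conditioned on ending in $Y$. Define
\[
\pi(u)=\sum_{y'\in Y}\nu(y')\mu_{y'}(u),\qquad
H=\{u\ne z:\ \pi(u)\ge1/(BW)\}.
\]
The state is \emph{final} if $\pi(H)\le1/2$.

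Suppose that it is not final. Then the tasks $y'$ with $\mu_{y'}(H)\ge1/4$ have $\nu$-mass at least $1/3$. Each of them has a \emph{successor} state $(y',Y')$ with $Y'\subseteq H$, obtained by keeping the most likely value of $\ell_u$ in $H$. Hence there is a set $Y^*$ of these tasks, with $\nu(Y^*)\ge1/6$, whose successors are either all final or all not final. We fix these choices for every state.

{\bf The walk. }
Given $x\ne z$, start in any fixed state $(x,Y)$. In a state that is not final, follow a route drawn from $\nu$ conditioned on ending in $Y^*$, and pass to the successor. In a final state, follow a route from $\nu$ and then a route from $\mu_{y'}$, where $y'$ is the end of the first. This pair of routes is conditioned on ending outside $H$, and the walk then stops. It always stops, because $\Phi$ decreases.

The last conditioning is on an event of probability at least $1/2$. So
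\begin{equation}
\label{eq:atom}
\Pr[\text{the walk ends at }u]\le2/(BW)\qquad\text{for every }u\ne z .
\end{equation}

Number the states $(y_0,Y_0),\ldots,(y_N,Y_N)$, and write $\nu_i,\pi_i,H_i$ accordingly. \emph{Route $i$} goes from $y_i$ to $y_{i+1}$, and the \emph{last route} starts at $y_{N+1}$. By the choice of $Y^*$, state $i-1$ already determines whether $i=N$. Let $\bar h_i$ and $\bar g_i$ be the averages of $h_{y'}$ and $g_{y'}$ over the endpoint $y'$ of $\nu_i$.

Fix a class $\ell$. Call state $i$ \emph{live} if $\ell_{y_0}+\cdots+\ell_{y_i}+\ell(Y_i)\le2\ell$. Since $\ell(Y_i)=\ell_{y_{i+1}}$, the live states form a prefix of the walk. If the whole walk has class $\ell$, then all its states are live. Define the random form
\[
\psi=\sum_{i\text{ live}}\Bigl(h_{y_i}+\bar h_i+\frac{g_{y_i}+\bar g_i}{B}\Bigr).
\]
For every outcome of the walk,
\begin{equation}
\label{eq:psi}
\psi(d)\le(\gamma+3/B)\sum_{i\text{ live}}\bigl(\ell_{y_i}+\ell(Y_i)\bigr)\le4(\gamma+3/B)\ell .
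\end{equation}

{\bf Leaks. }
We claim that for every admissible $P$ with $x\notin A$,
\begin{equation}
\label{eq:leak}
\Pr[\text{the walk leaks and has class }\ell]\le O(L)\bigl(e+\E\,\psi(P)\bigr).
\end{equation}
In the proof of this claim, all forms are evaluated at $P$. Let $b_i=\nu_i(A)$, and let $a_i\le b_i$ be the probability that a route from $\nu_i$ leaks. By (d) and (\ref{eq:end}),
\begin{equation}
\label{eq:out}
y_i\notin A\quad\Longrightarrow\quad a_i\le4L(e+h_{y_i})\ \text{ and }\ b_i\le4L(e+g_{y_i}).
\end{equation}
The key point is a second bound, which holds even when $y_i\in A$:
\begin{equation}
\label{eq:in}
b_{i-1}\le B^{-2}\quad\Longrightarrow\quad b_i\le8LB(e+\bar g_{i-1}).
\end{equation}
To prove it, take $u\in H_{i-1}$. By (b), the tasks $y'\in A$ contribute at most $b_{i-1}/W\le1/(2BW)$ to $\pi_{i-1}(u)$. So the tasks $y'\notin A$ contribute at least $1/(2BW)$. By (\ref{eq:end}), their total contribution to $\pi_{i-1}(A)$ is at most $e+\bar g_{i-1}$. Hence $|H_{i-1}\cap A|\le2BW(e+\bar g_{i-1})$. Now $Y_i\subseteq H_{i-1}$, and $\nu_i$ gives each of these tasks mass at most $4L/W$. This proves (\ref{eq:in}).

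Call state $i$ \emph{safe} if $y_i\notin A$, or if $i\ge1$ and $b_{i-1}\le B^{-2}$. State $0$ is safe. Suppose that the walk leaks, so that none of its ties is separated. Considering the first unsafe state, if there is one, we see that one of the following occurs:
\begin{itemize}
\item for some $i<N$, state $i$ is safe, $b_i>B^{-2}$, and route $i$ leaks;
\item state $N$ is safe and route $N$ leaks;
\item $y_{N+1}\notin A$ and the last route leaks.
\end{itemize}
Let $X_i=a_i$ if state $i$ exists, is live and safe, and has $b_i>B^{-2}$ or $i=N$. Otherwise let $X_i=0$. The conditioning in the walk multiplies probabilities by at most $6$ in a state that is not final, and by at most $2$ in a final state. Therefore the left side of (\ref{eq:leak}) is at most
\begin{equation}
\label{eq:union}
6\sum_i\E X_i+2e+2\,\E\bigl[\one_{N\text{ live}}\,\bar h_N\bigr].
\end{equation}

First consider $y_i\notin A$. If $b_i>B^{-2}$, then (\ref{eq:out}) and $4Le\le B^{-2}/2$ give $g_{y_i}\ge1/(8LB^2)$, and so $e\le g_{y_i}/B$. Thus
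\[
X_i\one_{y_i\notin A}\le4L\,\one_{i\text{ live}}\bigl(h_{y_i}+g_{y_i}/B+e\one_{i=N}\bigr).
\]

Next consider $y_i\in A$ with $X_i\ne0$. Then $b_{i-1}\le B^{-2}$, so (\ref{eq:in}) applies. If $b_i>B^{-2}$, then $8LBe\le B^{-2}/2$ gives $e\le\bar g_{i-1}$. In either case,
\[
X_i\le8LB\,\one_{i-1\text{ live}}\bigl(2\bar g_{i-1}+e\one_{i=N}\bigr).
\]
The right side is determined by the walk up to state $i-1$. Given that history, with $b_{i-1}\le B^{-2}$, the event $y_i\in A$ has probability at most $6B^{-2}$. Hence
\[
\E\bigl[X_i\one_{y_i\in A}\bigr]\le\frac{48L}{B}\,\E\bigl[\one_{i-1\text{ live}}\,(2\bar g_{i-1}+e\one_{i=N})\bigr].
\]
We substitute both bounds in (\ref{eq:union}). The terms containing $e$ do not accumulate, because $\sum_i\one_{i=N}=1$. This proves (\ref{eq:leak}).

{\bf The new system. }
We may cap the coefficients of every $h_y$ at $1$, since this preserves (c) and (d). Then $\psi(P)$ is polynomially bounded. A walk has at most $n$ moves, and it can be simulated in polynomial time.

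For each $x$, draw polynomially many independent walks. There are at most $n^n$ mappings. By Hoeffding's inequality and a union bound, all the probabilities and expectations in (\ref{eq:atom}) and (\ref{eq:leak}) are within $\min\{e,1/(BW)\}$ of their empirical values, except with exponentially small probability. This holds simultaneously for all $x$, $u$, $\ell$ and $P$.

Let $\ell$ be the most frequent class in the sample. Its frequency is at least $1/L$. The new $\mu_x$ is uniform on the sampled walks of class $\ell$. The new $h_x$ is the average of $\psi$ over the whole sample, multiplied by $C'L^2$ for a sufficiently large constant $C'$. Property (a) is immediate. For a suitable $C$, properties (b), (c) and (d) follow from (\ref{eq:atom}), (\ref{eq:psi}) and (\ref{eq:leak}), respectively.
\qed

\section{Nested Layers: Proof of Lemma~\ref{lem:round}}
\label{app:round}

Let $Z_0=V$ and $Z_t=\emptyset$. For $0<j<t$, form $Z_j$ by keeping each task of $Z_{j-1}$ independently with probability $n^{-1/t}$. Let $r_j(x)=d(x,Z_j)$, which is infinite if $Z_j$ is empty. For some $M=O(n^{1/t}\log n)$, with high probability,
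\begin{equation}
\label{eq:bunch}
\bigl|\{z\in Z_j:\ d(x,z)<r_{j+1}(x)\}\bigr|\le M\qquad\text{for all }x\text{ and }j<t .
\end{equation}
For $j<t-1$, failure requires that the $M$ tasks of $Z_j$ nearest to $x$ all be discarded. For $j=t-1$, the bound holds because $|Z_{t-1}|$ is binomial with mean $n^{1/t}$. We resample until (\ref{eq:bunch}) holds, and then fix the sets.

\subsection{The Phases}

We run phases $j=t-1,\ldots,0$. After phase $j$ we have a $1$-Lipschitz \emph{scale function} $s_j\le\min\{\Delta,r_j\}$, which vanishes exactly on the tasks placed so far. Initially $s_t\equiv\Delta$. Phase $j$ proceeds as follows, with $s=s_{j+1}$.
\begin{enumerate}
\item Choose $\beta\in[1/8,1/4]$ uniformly, and order the unplaced tasks at random. Each unplaced $x$ joins the \emph{group} of the first $a$ with $d(a,x)\le\beta s(a)$. Write $G(x)$ for the group containing $x$.
\item The unplaced tasks of $Z_j$ are the \emph{centers}. Choose $\xi\in[1,2]$ uniformly. For each center $z$, set
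\[
p(z)=\min\{s(z),\,d(z,V\setminus G(z))\},\qquad
\theta_z=\xi p(z)/1000,\qquad
U_z=\{x:D_z(x)\le\theta_z\}.
\]
\item For each group that contains centers, the union of their sets $U_z$ becomes a part.
\item Set $s_j(x)=\min\bigl\{s(x),\ r_j(x),\ \min_z\max\{0,D_z(x)-\theta_z\}\bigr\}$, where $z$ ranges over the centers.
\end{enumerate}
Tasks at distance zero are treated alike, so $p(z)>0$. By robustness, $U_z\subseteq\Ball(z,16\theta_z)\subseteq G(z)$. So the parts are disjoint. An unplaced $x$ with $r_j(x)=0$ is at distance zero from a center, and it gets placed. Hence $s_j$ has the stated properties. Since $r_0\equiv0$, every task is placed by the end of phase $0$.

The group of $a$ lies in $\Ball(a,s(a)/4)$, where $0<s(a)\le\min\{\Delta,r_{j+1}(a)\}$. So it has diameter at most $\Delta$, and by (\ref{eq:bunch}) it contains at most $M$ centers.

\subsection{Congestion}

Let $z,z'$ be centers in different groups of the same phase. Then $d(z,z')\ge\max\{p(z),p(z')\}>0$. If $w(U_{z'},U_z)\ge\rho$, then (\ref{eq:closed}) gives
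\[
D_z(z')\le\theta_z+16\theta_{z'}\le0.034\,d(z,z'),
\]
which contradicts robustness. So two parts of the same phase are joined by weight at most $M^2\rho$.

Now let $z$ be a center, and let $X$ be a part formed in a later phase, in the group of $a$. Let $s$ be the scale function at the start of that later phase. Then $X\subseteq\Ball(a,s(a)/4)$ and $0<s(a)\le D_z(a)-\theta_z$. By (\ref{eq:closed}), $w(X,U_z)<\rho$. So parts of different phases are joined by weight at most $M\rho$.

\subsection{Separation Probabilities}

Condition on the phases before $j$, and let $\sigma=s_{j+1}(x)>0$. We show that for every $\delta>0$,
\begin{align}
\Pr[\Ball(x,\delta)\not\subseteq G(x)]&\le O(\log n)\,\delta/\sigma,\label{eq:pad}\\
\Pr[0<s_j(x)\le\delta]&\le O(\log n)\,\delta/\sigma.\label{eq:scale}
\end{align}
We may assume $\delta\le\sigma/4$, so that every task of $\Ball(x,\delta)$ is unplaced.

The proof of (\ref{eq:pad}) follows~\cite{CKR}. Put $u_a=d(a,\Ball(x,\delta))/s(a)$. Only tasks with $u_a\le1/4$ matter, and these have $s(a)\ge\sigma/2$ because $s$ is $1$-Lipschitz. Sort them by increasing $u_a$. The ball is split only if the first $a$ in the random order with $u_a\le\beta$ also has $\beta<u_a+4\delta/\sigma$. For the $i$th task in sorted order, $\beta$ falls in this interval with probability at most $32\delta/\sigma$. That task must also precede the $i-1$ earlier ones in the random order, which has probability $1/i$. Summing over $i$ gives (\ref{eq:pad}).

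For (\ref{eq:scale}), let $r=r_j(x)$. The event is impossible if $r$ is zero or infinite. Let $F$ be the event that $\sigma<1001r$ or $\Ball(x,1001r)\not\subseteq G(x)$. It depends only on the groups, and $\Pr[F]\le O(\log n)\,r/\sigma$ by (\ref{eq:pad}). If $F$ fails, then the nearest $z\in Z_j$ is a center with $p(z)\ge1000r$. In that case $\theta_z\ge r\ge D_z(x)$, and $s_j(x)=0$. This proves (\ref{eq:scale}) when $r\le32\delta$.

Suppose that $r>32\delta$, and fix the groups. The event in (\ref{eq:scale}) requires $0<f(\xi)\le\delta$, where
\[
f(\xi)=\min_z\bigl(D_z(x)-\xi p(z)/1000\bigr).
\]
Every center has $D_z(x)\ge r/16$. So if $f(\xi)\le\delta$, the minimizing center has $p(z)/1000\ge r/64$. Then $f(\xi')\le0$ for all $\xi'\ge\xi+64\delta/r$. The conditional probability of the event is therefore at most $64\delta/r$. Multiplying by $\Pr[F]$ gives (\ref{eq:scale}).

Now fix $\delta\in[n^{-2},1]$, and define
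\[
Q_j=\E\bigl[\one_{s_j(x)>0}\min\{1,\delta/s_j(x)\}\bigr].
\]
By (\ref{eq:scale}), $\Pr[0<s_j(x)\le2^i\delta]\le O(\log n)\,2^iQ_{j+1}$ for all $i\ge0$. Since $s_j\le1$,
\[
Q_j\le\sum_{i=0}^{\lceil\log(1/\delta)\rceil}2^{1-i}\Pr[0<s_j(x)\le2^i\delta]\le O(\log^2n)\,Q_{j+1}.
\]
As $Q_t\le\delta/\Delta$, every $Q_j$ is at most $(\log n)^{O(t)}\delta/\Delta$.

Finally, take $\delta=\max\{d(x,y),n^{-2}\}$, and suppose that $x$ and $y$ are separated. By symmetry, assume that $y$ is placed in phase $j$ and $x$ no earlier. If $x$ is placed in the same phase, then $\Ball(x,\delta)\not\subseteq G(x)$. Otherwise $0<s_j(x)\le s_j(y)+\delta=\delta$. Both events have probability $O(\log n)\,Q_{j+1}$. Summing over the phases completes the proof.
\qed

\section{Lower Bound: Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

In the \emph{$3$-terminal cut} problem we are given a graph $H$ with three terminals. The goal is to delete the fewest edges so that the terminals lie in different components. The reduction from Max-Cut in~\cite{DJPSY}, together with the PCP theorem~\cite{ALMSS}, gives a constant $\alpha>1$ for which the following is NP-hard. Given $H$ and an integer $1\le\kappa\le|E(H)|$, distinguish an optimum of at most $\kappa$ (Yes) from an optimum of at least $\alpha\kappa$ (No).

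We replace the constant edge weights of that reduction by parallel edges, and subdivide every edge. So we may assume that $H$ is simple and unweighted, and that its terminals are not adjacent. Let $s$ be the size of $H$.

For every integer $K\ge2$, we construct a job in time $(Ks)^{O(\log K)}$ that falls in the corresponding case of the theorem. For constant $K$ this gives NP-hardness. For $K=s$ it gives $\log n=O(\log^2s)$, that is, $K\ge2^{c\sqrt{\log n}}$. The No case remains true when $K$ is decreased, so the theorem follows.

\subsection{The Gadget}

Let $q=c_0K$, where $c_0\ge8$ is a large integer constant. Each graph $\Gamma_i$ has two nonadjacent \emph{poles}. The graph $\Gamma_0$ is a path of two edges between its poles. To form $\Gamma_{i+1}$, take two poles and $q$ \emph{middle} vertices adjacent to both. On every triple of middle vertices, attach a copy of $H$ with that triple as its terminals. Then replace each edge of these copies by a copy of $\Gamma_i$, whose poles are the ends of the edge. Define
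\[
T_0=2,\quad T_{i+1}=2q+\binom q3\kappa T_i,\qquad\qquad
S_0=1,\quad S_{i+1}=\Bigl(1-\frac{3K}q\Bigr)\binom q3\alpha\kappa S_i .
\]
For large $c_0$, each step multiplies $S_i/T_i$ by at least $\sqrt\alpha$. So we can fix $h=O(\log K)$ with $S_h>18KT_h$.

\begin{lemma}
\label{lem:yes}
In the Yes case, $\Gamma_i$ has a partition of traffic at most $T_i$ in which the poles are singletons. Its parts can be ordered, poles first, so that every other part has exactly two edges to earlier parts, and these go to different parts.
\end{lemma}

\noindent{\it Proof.}
For $\Gamma_0$ use singletons. In $\Gamma_{i+1}$, split each copy of $H$ into three sides, one per terminal, cutting at most $\kappa$ edges. For each middle vertex, form one part from its sides in all the copies, together with the gadgets on the edges inside those sides. Each such part has one edge to each pole. No edge joins two of them, because the poles of $\Gamma_i$ are not adjacent. After these parts, list the inner parts that induction gives for the gadgets on the cut edges. The two poles of each such gadget lie in different parts, as required.
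\qed

\begin{lemma}
\label{lem:no}
In the No case, every partition of $\Gamma_i$ that has congestion at most $K$ and separates the poles has traffic at least $S_i$.
\end{lemma}

\noindent{\it Proof.}
This is clear for $\Gamma_0$. In $\Gamma_{i+1}$, every part misses some pole, and each of its middle vertices has an edge to the part of that pole. So a part contains at most $K$ middle vertices. Hence at least a fraction $1-3K/q$ of the triples lie in three different parts. In the copy of $H$ on such a triple, at least $\alpha\kappa$ edges have separated ends. By induction, the gadget on each of these edges contributes at least $S_i$, and these gadgets are edge-disjoint.
\qed

\subsection{The Job}

Let $k=8qT_h+1$. Take \emph{anchors} $u_j$ for $j\in\mathbb Z_k$. For each $j$ and each $1\le i\le q$, add a copy of $\Gamma_h$ with poles $u_j$ and $u_{j+i}$. Attach $J=2Kk^2+q|V(\Gamma_h)|$ pendant tasks to each anchor. The result is a simple graph with $n=km$ vertices, where
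\[
m=1+J+q\bigl(|V(\Gamma_h)|-2\bigr)\le2J,\qquad n=(Ks)^{O(\log K)} .
\]

{\bf The No case. }
Suppose that a mapping has size at most $Km$, congestion at most $K$ and traffic at most $Kk^2\le J/2$. Every anchor then shares its part with at least $J/2$ of its pendant tasks. So a part contains at most $4K\le q/2$ anchors, and at least $kq/2$ copies of $\Gamma_h$ have separated poles. By Lemma~\ref{lem:no} and $k\le9qT_h$, the traffic is at least
\[
\frac{kqS_h}2\ge\frac{k^2S_h}{18T_h}>Kk^2 ,
\]
a contradiction.

{\bf The Yes case. }
We use a cyclic difference labeling, as in~\cite{Rosa}. Partition the $q$ copies with $j=0$ as in Lemma~\ref{lem:yes}. This cuts at most $qT_h$ edges, and creates at most $qT_h/2$ parts besides the anchors. We give the parts distinct labels in $\mathbb Z_k$, such that the differences $\pm(f-f')$ across the cut edges are all distinct. Since $k$ is odd, no nonzero difference equals its negative.

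Label $u_0,\ldots,u_q$ by $0,\ldots,q$, and process the other parts in order. The next part has two earlier neighbors, with labels $f_1\ne f_2$. Its label $f$ must avoid:
\begin{itemize}
\item the labels already used, of which there are at most $q+1+qT_h/2$;
\item at most $4qT_h$ values for which $f-f_1$ or $f-f_2$ is a difference already used;
\item the one value with $f-f_1=-(f-f_2)$.
\end{itemize}
These are fewer than $k$ values, so a label is available.

For every $j$, partition the $q$ copies with index $j$ in the same way, and place the part with label $f$ on supernode $f+j$. This is consistent on the anchors, as it puts $u_j$ on supernode $j$. Pendant tasks go with their anchors. By cyclic symmetry, every supernode receives exactly $m$ tasks. The difference between two supernodes occurs on at most one cut edge with $j=0$, and exactly one translate of such an edge joins them. So the congestion is $1$.
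\qed

\end{document}
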